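# On the Computational Efficiency of Compositional Nonparametric Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression when the response is computed by an unknown tree of sums and products with $k$ leaves. Each leaf is either a latent random variable or a weighted copy of one of $q$ basis functions applied to one of $p$ independent covariates, and no covariate is used twice. Under a moment bound and a separation condition on the basis, we show that $\mathrm{poly}(k/\varepsilon)\log(pq)$ random samples and $pq\cdot\mathrm{poly}(k/\varepsilon)\log(pq)$ operations suffice to output a tree of size $O(k)$ within $\varepsilon$ of the regression function. The depth, the weights and the order of the interactions are arbitrary. If learning parity with noise is hard, neither the separation condition nor the restriction on repeated covariates can be dropped, and efficient algorithms need $\varepsilon^{-4+o(1)}$ samples on a family where $\varepsilon^{-2}$ is the statistical rate.

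## 1 Introduction

Symbolic regression looks for a short formula that explains the data [13]. Xu, Honorio and Wang [17] gave a statistical model for this task, in which the predictor is a binary tree of sums and products of basis functions. They proved that $O(k\log(pq)+\log k!)$ samples suffice for exhaustive search. They also proposed a greedy search, without a guarantee that it finds a good tree. Recent bounds for richer operator sets also leave the search problem aside [10], and in the worst case that problem is NP-hard [15].

Our aim is to find the tree in polynomial time from noisy random samples. We consider *read-once* trees, in which each covariate labels at most one leaf. Examples include:

- **Sparse additive models**, with one basis function for each active covariate.
- **Interactions of any order**, such as sums of rank-one terms on disjoint sets of covariates, products of additive models, and arbitrary nestings of these.
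- **Arithmetic read-once formulas** with real coefficients and Gaussian or uniform inputs.
- **Formulas with internal noise**, where any gate may be perturbed additively or multiplicatively.

There are two obstacles. A product of centered factors is uncorrelated with every function that omits one of its variables, so a search guided by squared error receives no signal. On Boolean inputs such a product is a parity, which is also why general tree tensor networks are hard to learn [7]. Moreover, the tree can have depth $k-1$, and its weak parts cannot be estimated. A bottom-up method that loses even a constant factor per level therefore fails.

We make three contributions. First, we give a polynomial-time algorithm whose sample size is logarithmic in $p$ and $q$ and whose output is again a small tree (Theorem 1). It needs no lower bound on the strength of any variable or gate. Second, we show that the Gram operators used by the hierarchical singular value decomposition can be computed recursively from correlations with $y^2$, with errors that add along the tree. This is the main new idea. Third, we prove computational lower bounds that delimit the result (Theorem 2).

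We now compare with earlier algorithms. Arithmetic read-once formulas can be reconstructed from exact evaluations at chosen points [5, 14]. From random examples, Schapire [12] learns a probabilistic generalization of AND/OR/NOT formulas on Boolean inputs. His gates take values in $[0,1]$, which excludes products of centered factors. Andoni, Panigrahy, Valiant and Zhang [1] learn real polynomials from noisy random samples, in time polynomial in the number of monomials and in a constant that depends on the degree. This does not give polynomial time for trees: for uniform inputs and large $k$, approximating $\prod_{j\le k}(1+x_j/\sqrt k)$ takes $k^{\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))}$ monomials. Joshi, Misiakiewicz and Srebro [9] characterize support recovery for a fixed sparse function, with constants that depend on the function. To our knowledge, no polynomial-time algorithm was known even for arithmetic read-once formulas with Gaussian inputs and Gaussian noise.

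Several ingredients are borrowed. Correlating $y^2$ with orthogonal polynomials comes from [1], and discarding weak variables from [12]. Derivative identities at a lowest common ancestor are standard in reconstruction from queries [14]. Spectral truncation along a tree is due to [8, 16], and recovering a tree from colored pairs to [4].

Section 2 introduces the model. Sections 3 and 4 prove the upper and lower bounds. Section 5 summarizes the algorithm and its cost.

## 2 Read-Once Compositional Trees for the Regression Problem

**The Regression Problem.** The covariates $x_1,\dots,x_p$ are independent, with unknown and possibly different laws. We are given basis functions $\phi_1,\dots,\phi_q$. The response $y$ is the value at the root of an unknown binary tree with at most $k$ leaves, where $k\ge2$. Internal nodes, called gates, are labeled $+$ or $\times$. A leaf is one of the following:

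1. $w\phi_a(x_j)$ with $w\in\mathbb R$, where each $j$ occurs in at most one leaf;
2. a latent random variable with finite eighth moment, independent of everything else. Constants are allowed.

We observe i.i.d. copies of $(x,y)$ and estimate $g(x)=\mathbb E[y\mid x]$. The usual model $y=g(x)+\text{noise}$ has one random latent leaf, added at the root.

We write $\|\cdot\|$ for the $L^2$ norm and for the operator norm. The operator $\mathbb E_S$ integrates out the covariates $x_S$. For a subspace $V\subseteq L^2(x_S)$, the orthogonal projection onto $V$ is $\pi_V$. The operator $P_V$ applies this projection in $x_S$ with all other variables held fixed.

**The Basis Functions.** For every $j$, we require the random variables $\phi_a=\phi_a(x_j)$ to satisfy $\mathbb E\phi_a^8\le1$ and, for some $\gamma\in(0,1]$,

$$\operatorname{dist}\big(\phi_a^2,\ \operatorname{span}\{1,\phi_a\}\big)\ge\gamma, \tag{A1}$$

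$$\operatorname{dist}\big(\lambda\phi_a^2-\lambda'\phi_b^2,\ \operatorname{span}\{1,\phi_a,\phi_b\}\big)\ge\gamma\min(\lambda,\lambda')\qquad(a\ne b,\ \lambda,\lambda'\ge0). \tag{A2}$$

Condition (A1) excludes two-valued functions. Condition (A2) says that different basis functions can be told apart by their squares.

Both hold with $\gamma=8^{-1/2}$ for $\{\sin(i\pi x),\cos(i\pi x)\}_{i\ge1}$ under the uniform law on $[-1,1]$, as one sees by inspecting the highest frequency. They also hold with this $\gamma$ for the single function $x/2$ under the standard Gaussian law.

**Statistics of the Squared Response.** If $x_j$ occurs in the tree, let $z_j$ be its basis function standardized to mean 0 and variance 1. Then $y$ is affine in each $z_j$. Put $\partial_j=\partial/\partial z_j$ and $I_j=\|\partial_jy\|^2$, with $I_j=0$ for absent covariates. Let $\psi_j\in\operatorname{span}\{1,z_j,z_j^2\}$ be defined by

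$$\mathbb E\psi_j=\mathbb E[\psi_jz_j]=0,\qquad \mathbb E[\psi_jz_j^2]=1.$$

By (A1), $\|\psi_j\|\le1/\gamma$.

If $y_v$ is the value of node $v$, then

$$y=A_v+B_vy_v, \tag{1}$$

where $A_v$ and $B_v$ depend only on leaves outside $v$. For a $\times$ gate $u$, define $Q_u=B_uy_u$ and $K_u=1/\|Q_u\|^2$. For a $+$ gate, define $K_u=0$. Finally, let $\nu_F(h)=\mathbb E[F^2h]/\mathbb E[F^2]$.

**Lemma 1.** *Assume $\|y\|_8\le1$ and $I_i,I_j>0$. Let $u$ be the lowest common ancestor of $i$ and $j$, with $i$ below its child $l$ and $j$ below its child $r$. Let $h\in L^2(x)$.*

*(a) If $h$ does not involve $x_i$, then $\mathbb E[y^2\psi_ih]=\mathbb E[(\partial_iy)^2h]$. If it involves neither $x_i$ nor $x_j$, then $\mathbb E[y^2\psi_i\psi_jh]=\mathbb E[(\partial_i\partial_jy)^2h]$.*

*(b) For sets $S$ and $S'$ of covariates below $l$ and $r$ respectively,*

$$\|(1-\mathbb E_S)(1-\mathbb E_{S'})y\|^2=K_u\,\|(1-\mathbb E_S)y\|^2\,\|(1-\mathbb E_{S'})y\|^2.$$

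*In particular, $K_u=\|\partial_i\partial_jy\|^2/(I_iI_j)\le1/I_i$.*

*(c) Let $u$ be a $\times$ gate. Then $K_u\|Q_u\|_4^2\le1/(I_iI_j)$. If the covariates of $h$ are all below $l$, all below $r$, or all outside $u$, then*

$$\nu_{Q_u}(h)=\nu_{\partial_iy}(h)+\nu_{\partial_jy}(h)-\nu_{\partial_i\partial_jy}(h).$$

*This equals $\nu_{\partial_jy}(h)$ in the first case and $\nu_{\partial_iy}(h)$ in the second.*

*Proof sketch.* Factor over the three independent groups of leaves. ∎

(Appendix A contains full proofs of Lemmas 1–8.)

**Gram Operators.** For $h\in L^2(x_S)$, let $F[h]=\mathbb E_S[Fh]$. Define an operator on $L^2(x_S)$ by

$$\langle h,\Gamma_S(F)h'\rangle=\mathbb E\big[F[h]\,F[h']\big].$$

It is positive semidefinite with trace $\|F\|^2$. For $d\in L^2(x_S)$, let $\operatorname{sym}(d)=\frac12(d\otimes1+1\otimes d)$, an operator of norm at most $\|d\|$. The phrase "on $V$" refers to the compression of an operator to $V$.

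**Lemma 2.** *If $F-F'$ does not depend on $x_S$ and $1\in V\subseteq L^2(x_S)$, then on $V$,*

$$\Gamma_S(F)-\Gamma_S(F')=\operatorname{sym}\big(\pi_V(F^2-F'^2)\big).$$

*Proof sketch.* Expand both sides. ∎

For a set $R$ of covariates, put $g_R=\mathbb E[y\mid x_R]$. A *cluster* is a nonempty set consisting of all members of $R$ below some node of the tree.

**Lemma 3.** *If $S$ is a cluster and $1\in V'\subseteq V\subseteq L^2(x_S)$, then $\|(P_V-P_{V'})g_R\|^2$ is at most the norm of $\Gamma_S(y)$ on $V\ominus V'$.*

*Proof sketch.* By (1), $g_R$ depends on $x_S$ through a single function. ∎

## 3 Sufficient Number of Samples in Polynomial Time

The algorithm merges clusters from the bottom up. For each cluster it keeps a small space of features and an estimate of the Gram operator on that space. We first describe a single merge and then control the accumulated error.

**Accuracy Parameters.** Assume $\|y\|_8\le1$ and $\varepsilon\le1$. Set

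$$\theta=(\varepsilon/k)^{C_1},\qquad \eta=(\theta/k)^{C_2},\qquad \tau=(\gamma\eta)^{C_3},$$

with large absolute constants chosen in this order. A quantity is *negligible* if it is at most $(\gamma\eta)^{-C}\tau^c$, for absolute constants $C,c>0$ that do not depend on $C_3$. We write $\approx$ for a negligible difference.

Square roots, and multiplication by polynomials in $k,1/\theta,1/\eta,1/\gamma$, preserve negligibility. These operations are nested only a bounded number of times, and errors along the tree are tracked explicitly. By Lemma 9 in Appendix B, all expectations requested below are estimated with negligible error, with probability $1-\delta$. We work on that event.

**Finding Variables and Clusters.**

**Lemma 4.** *We can find a set $R$ with $\{j:I_j\ge3\theta\}\subseteq R\subseteq\{j:I_j\ge\theta\}$, together with the correct basis function for every $j\in R$. It satisfies $\|g-g_R\|^2\le3k\theta$.*

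*Proof sketch.* Regress $y^2$ on $1,\phi_a(x_j),\phi_a(x_j)^2$. ∎

Suppose $R$ is partitioned into at least two clusters, called *blocks*. Each block $S_s$ carries a space $V_s\ni1$ of multilinear polynomials in $(z_j)_{j\in S_s}$, of dimension at most $3/\theta$.

**Lemma 5.** *We can find blocks $S_1,\dots,S_m$, with $m\ge2$, whose union $S$ is a cluster. Let $U$ be the set of lowest common ancestors of pairs of these blocks. We can also name one of the following cases that holds.*

- ***Sum case.*** *$K_u\le3\eta$ for all $u\in U$.*
- ***Product case.*** *$K_u\ge\eta/2$ for all $u\in U$, and we obtain $\hat\Lambda_s\in V_s$ with $\hat\Lambda_s\approx\pi_{V_s}Q_u^2$ for all $s\le m$ and all $u\in U$.*

*Proof sketch.* Color each pair of blocks by statistics that depend only on its lowest common ancestor. ∎

**Merging Clusters.** Let $V=\bigotimes_sV_s$. The additive part of a function $F$ is

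$$F_+=\sum_s\mathbb E_{S\setminus S_s}F-(m-1)\mathbb E_SF.$$

**Lemma 6.** *In the sum case, $\|y-y_+\|\le2k\sqrt\eta$. On $W=V_1+\dots+V_m$, up to an error $O(k^3\eta^{1/6})$,*

$$\Gamma_S(y)=\sum_s\pi_{V_s}\Gamma_{S_s}(y)\pi_{V_s}-(m-1)\,\mathbb E[y^2]\,1\otimes1+X. \tag{2}$$

*Here $\langle h,Xh'\rangle=\frac12\mathbb E[y^2hh']$ for centered $h\in V_s$ and $h'\in V_t$ with $s\ne t$, and all other blocks of $X$ vanish.*

*Proof sketch.* Identity (2) is exact for $y_+$. ∎

The product case is more delicate. Its gates may be separated by additions and multiplications that involve latent or discarded leaves. The next lemma shows that agreement of the one-block statistics nevertheless forces a product structure on the whole space $V$.

**Lemma 7.** *In the product case, let $u^*$ be the top gate of $U$, and put $Q=Q_{u^*}$ and $K=K_{u^*}$. There are positive semidefinite operators $C_s$ on $V_s$ of trace at most 1, and vectors $G_s\in V_s$ with $\|G_s\|\ge1$ and $\prod_s\|G_s\|\le2\theta^{-2}$, such that:*

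*(a) $C_s\approx K\Gamma_{S_s}(Q)$ on $V_s$, and $G_s\approx K\pi_{V_s}Q^2$;*

*(b) $\bigotimes_sC_s\approx K\Gamma_S(Q)$ on $V$, and $\bigotimes_sG_s\approx K\pi_VQ^2$;*

*(c) $\pi_V(y_{u^*}/\|y_{u^*}\|)\approx\prod_sw_s$ for some $w_s\in V_s$.*

*Proof sketch.* Compare consecutive gates of $U$ using Lemma 2. ∎

**Returning a Tree.** The merges produce a predictor $\tilde g$ that is not yet a formula. The last lemma converts it into one.

**Lemma 8.** *Let $\omega\le1$. Suppose $\tilde g$ is stored on the hierarchy of merges as in Section 5, and $\|\tilde g-g_R\|\le\omega^3$. Suppose also that for every merge, $g_R$ is within $\omega^3$ of a function*

$$A+B\sum_sw_s(x_{S_s})\qquad\text{or}\qquad A+B\prod_sw_s(x_{S_s}), \tag{3}$$

*where $A$ and $B$ do not depend on $x_S$. Then we can compute, in polynomial time, a read-once tree with $O(k)$ nodes within $9k^2\omega$ of $g_R$.*

*Proof sketch.* At each merge, fit one sum and one product and keep the better. ∎

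We can now state the main result. Running time counts arithmetic operations, evaluations of basis functions, and eigendecompositions of symmetric matrices of polynomial size.

**Theorem 1.** *There are an absolute constant $C$ and an algorithm with the following property. Assume the model of Section 2, with (A1), (A2) and $\|y\|_8\le L$. Given $k,\gamma,L$, $\varepsilon\in(0,L]$ and $\delta\in(0,1)$, the algorithm uses*

$$n=\left\lceil\Big(\frac{kL}{\gamma\varepsilon}\Big)^{C}\log\frac{2pq}{\delta}\right\rceil$$

*samples and at most $pqn\,(kL/(\gamma\varepsilon))^C$ operations. With probability at least $1-\delta$, it outputs a read-once tree $\hat g$ with $O(k)$ nodes, whose leaves are constants and weighted basis functions, such that $\|\hat g-g\|\le\varepsilon$. Every covariate in $\hat g$ occurs in the true tree, with the same basis function.*

*Proof.* Rescale so that $L=1$, and apply Lemma 4. If $R$ is empty, output an estimate of $\mathbb Ey$. Otherwise start from singleton blocks.

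Let $e_0=C_0k^3\eta^{1/6}$ for a large absolute constant $C_0$, and take $C_2$ so large that $6ke_0\le\theta^2/(20k)$. For each block $S$ we maintain a space $V_S\ni1$ and a symmetric operator $\hat\Gamma_S$ on it. Writing $e_S$ for the norm of $\hat\Gamma_S-\Gamma_S(y)$ on $V_S$, the invariants are

$$\dim V_S\le\frac3\theta,\qquad e_S\le\Big(1+\frac1k\Big)^{|S|}(2|S|-1)e_0,\qquad \|(1-P_{V_S})g_R\|\le3(|S|-1)\sqrt\theta. \tag{4}$$

In particular, the errors $e_S$ of disjoint blocks sum to at most $6ke_0\le\theta^2/(20k)$.

*Singletons.* Take $V_{\{j\}}=\operatorname{span}\{1,z_j\}$ and write $y=A+Bz_j$. The Gram matrix has entries

$$\mathbb EB^2=I_j,\qquad \mathbb EA^2=\mathbb Ey^2-I_j,\qquad \mathbb E[AB]=\tfrac12\big(\mathbb E[y^2z_j]-I_j\mathbb Ez_j^3\big).$$

Since $I_j=\mathbb E[y^2\psi_j]$, all three can be estimated, and (4) holds.

While at least two blocks remain, apply Lemma 5. We construct a space $W$ with $1\in W\subseteq V$, and an operator $\hat\Gamma$ on $W$, such that

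$$\|\hat\Gamma-\Gamma_S(y)\|\le\Big(1+\frac1k\Big)\sum_se_{S_s}+e_0\ \text{ on }W,\qquad \|(P_V-P_W)g_R\|\le\sqrt{2\theta}. \tag{5}$$

*Sum case.* Take $W=\sum_sV_s$ and substitute estimates into (2). Lemma 6 gives the first part of (5). For the second, note that $P_Wg_R=P_V(g_R)_+$ and

$$\|g_R-(g_R)_+\|\le\|y-y_+\|\le\sqrt\theta.$$

By (1), $(g_R)_+$ has the first form in (3).

*Product case.* Put $\hat K=1/\langle\hat\Lambda_1,1\rangle$ and $\hat G_s=\hat K\hat\Lambda_s$. Then $\hat K\approx K$, and $\eta/3\le\hat K\le2/\theta$ by Lemma 1(b). With hats denoting estimated projections, define

$$\hat C_s=\hat K\hat\Gamma_{S_s}+\operatorname{sym}\big(\hat G_s-\hat K\,\widehat{\pi_{V_s}y^2}\big),\qquad \hat T=\hat K^{-1}\bigotimes_s\hat C_s. \tag{6}$$

The difference $y-Q$ does not depend on $x_S$. Lemmas 2 and 7(a) therefore give $\|\hat C_s-C_s\|\le\hat Ke_{S_s}+\zeta$ with $\zeta$ negligible. These bounds sum to some $t\le1/k$. Since $\|C_s\|\le1$,

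$$\Big\|\bigotimes_s\hat C_s-\bigotimes_sC_s\Big\|\le e^t-1\le(1+1/k)\,t.$$

By Lemma 7(b), on $V$,

$$\|\hat T-\Gamma_S(Q)\|\le(1+1/k)\sum_se_{S_s}+\text{negligible}. \tag{7}$$

Similarly, $\|\bigotimes\hat G_s-\bigotimes G_s\|\le((1+\zeta)^k-1)\prod\|G_s\|$ is negligible. Hence $\hat K^{-1}\bigotimes\hat G_s\approx\pi_VQ^2$.

Products of eigenvectors of the $\hat C_s$ form an eigenbasis of $\hat T$. Let $W$ be spanned by $1$ and those products whose eigenvalue has absolute value at least $\theta$. Section 5 shows how to list them. On $W$, set

$$\hat\Gamma=\hat T+\operatorname{sym}\Big(\widehat{\pi_Wy^2}-\hat K^{-1}\pi_W\bigotimes_s\hat G_s\Big). \tag{8}$$

Lemma 2 and (7) give the first part of (5). Functions in $V\ominus W$ are centered, so on that space $\Gamma_S(y)=\Gamma_S(Q)$, whose norm is at most $2\theta$ by (7). Lemma 3 gives the second part.

By (1), we also have $P_Vg_R=A+B\,\pi_V(y_{u^*}/\|y_{u^*}\|)$ with $\|B\|\le\|Q\|\le\sqrt{2/\eta}$. By Lemma 7(c), this is negligibly far from the second form in (3).

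*Truncation.* In both cases, let $V_S$ be spanned by $1$ and the eigenvectors of $\hat\Gamma$ with eigenvalue at least $\theta$. Let $\hat\Gamma_S$ be the compression of $\hat\Gamma$ to $V_S$.

The second invariant follows from (5), because $m\ge2$. Thus $\hat\Gamma$ is within $\theta/2$ of a positive semidefinite operator of trace at most 1. At most $2/\theta$ eigenvectors are kept, which gives the first invariant. By Lemma 3, $\|(P_W-P_{V_S})g_R\|\le\sqrt{2\theta}$. Also,

$$\|(1-P_V)g_R\|\le\sum_s\|(1-P_{V_s})g_R\|\le3(|S|-2)\sqrt\theta. \tag{9}$$

Together with (5) and $2\sqrt2<3$, these bounds give the third invariant.

*Output.* After at most $k-1$ merges, the only block is $R$. Let $\tilde g$ be the estimate of $\pi_{V_R}y=P_{V_R}g_R$. By (4), (9) and the last observation in each case, the hypotheses of Lemma 8 hold with $\omega^3=3k\sqrt\theta$. We obtain a tree $\hat g$ with

$$\|\hat g-g\|\le\sqrt{3k\theta}+9k^2(3k\sqrt\theta)^{1/3}\le\varepsilon/2$$

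when $C_1$ is large. Replacing each $z_j$ by its estimated standardization changes $\hat g$ negligibly. Lemma 9 and Section 5 give the sample size and the running time. ∎

**Corollary 1.** *Arithmetic read-once formulas with $k$ leaves and standard Gaussian inputs are properly learnable from noisy random examples with $\|y\|_8\le L$. Excess squared risk $\varepsilon^2$ is reached in time $\mathrm{poly}(p,k,L/\varepsilon)$ from $\mathrm{poly}(kL/\varepsilon)\log (2p)$ samples. The same holds for read-once trees over $q$ Fourier basis functions with uniform inputs on $[-1,1]^p$, with $pq$ in place of $p$.*

*Proof.* In both settings $\gamma=8^{-1/2}$, and the excess risk equals $\|\hat g-g\|^2$. ∎

**Remark 1.** There is an absolute constant $c>0$ such that the error is $O(n^{-c})$ with high probability whenever $L\ge1$, $kL/\gamma\le n^c$ and $\log(pq)\le\sqrt n$. So the tree may grow polynomially with the sample size.

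## 4 Necessary Number of Samples in Polynomial Time

We use the decisional assumption for learning parity with noise (LPN) [2, 3]. Let $J\subseteq\{1,\dots,d\}$ be a uniformly random secret. A sample is $(s,b)$, where $s$ is uniform on $\{\pm1\}^d$ and $b=\prod_{j\in J}s_j$ is flipped with probability $1/4$. The assumption states that no $\mathrm{poly}(d)$-time algorithm distinguishes such samples from uniform ones with constant advantage.

Fix $L=3$. Call a learner *efficient* if it runs in time $\mathrm{poly}(p,q,k,1/\gamma,1/\varepsilon)$ and, with probability at least $2/3$, returns an efficiently evaluable $\hat g$ with $\|\hat g-g\|\le\varepsilon$. The output need not be a tree. Real numbers are generated to polynomially many bits.

**Theorem 2.** *Assume LPN, and let the covariates be uniform on $[-1,1]^p$.*

*(a) For no $c>0$ is there an efficient learner that uses $(kpq/\gamma)^{O(1)}\varepsilon^{-4+c}$ samples.*

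*(b) There is no efficient learner that observes only $(x,\operatorname{sign}y)$.*

*(c) There is no efficient learner if (A1) is dropped, or if (A2) is dropped, or if each covariate may label two leaves.*

*Parts (a) and (c) hold for $y=g(x)+N(0,1)$.*

*Proof.* Take $p=d$, $q\le2$ and $k=O(d)$. Define

$$\chi(x)=\prod_{j\in J}\operatorname{sign}x_j,\qquad \rho(t)=\max(-1,\min(1,10dt)).$$

Restricting to $|t|\le1/(10d)$ shows that $\rho$ and $|\rho|$ satisfy (A1) with $\gamma=\Omega(d^{-1/2})$. The event $\mathcal E=\{|x_j|\ge1/(10d)\text{ for all }j\}$ has probability at least $0.9$.

In each part we map $(s,b)$ to a regression sample without knowing $J$. The vector $x$ is generated from $s$ alone. On $\mathcal E$ we will have $\operatorname{sign}x=s$ and $g=a\chi$, where $a\ge1/\mathrm{poly}(d)$. Run the learner with $\varepsilon=a/10$. If it succeeds, then $\mathbb P[\mathcal E,\ \operatorname{sign}\hat g\ne\chi]\le0.01$, so on fresh samples

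$$\mathbb E[\,b\,\mathbb 1_{\mathcal E}\operatorname{sign}\hat g(x)\,]\ge0.44.$$

For uniform samples this expectation is zero. This contradicts LPN, so it remains to give the maps.

(a) Draw $x_j$ with density $(1+s_j\rho)/2$ on $[-1,1]$. Then $x$ is uniform and $\mathbb E[b\mid x]=\frac12\prod_{j\in J}\rho(x_j)$. Put $g=a\prod_{j\in J}\rho(x_j)$ and output $2ab+N(0,1)$.

Given $x$, the variable $\Delta=2ab-g(x)$ is centered and $|\Delta|\le3a$. Let $\Delta'$ be a conditionally independent copy. For $a\le1/3$, the $\chi^2$ divergence of the output from $N(g(x),1)$ is

$$\mathbb Ee^{\Delta\Delta'}-1\le\mathbb E(\Delta\Delta')^2\le81a^4.$$

Thus $n$ simulated samples are within $O(\sqrt{na^4})$ of true samples in total variation. For the stated sample size, $na^4\le d^{O(1)}a^c$. This tends to zero if $a$ is a sufficiently small inverse power of $d$.

(b) Generate $x$ in the same way and output $b$. This is exactly the law of $\operatorname{sign}(g(x)+\xi)$, where $g=\frac12\prod_{j\in J}\rho(x_j)$ and $\xi$ is uniform on $[-1,1]$.

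(c) Draw $|x_j|$ uniformly, give it the sign $s_j$, and let $a=1/d$. We use the following models.

- Without (A1): the basis is $\{\operatorname{sign}\}$, and $g=a\chi$.
- Without (A2): the basis is $\{\rho,|\rho|\}$, and $g=a\prod_{j\in J}\rho(x_j)\prod_{j\notin J}|\rho(x_j)|$.
- With two leaves per covariate: $\phi_1(t)=t$, $\phi_2(t)=\operatorname{sign}t-t$, and $g=a\prod_{j\in J}(\phi_1(x_j)+\phi_2(x_j))$. Here (A1) and (A2) hold with constant $\gamma$, because $1,t,\operatorname{sign}t,|t|,t^2$ are linearly independent.

In all three models $g=r\chi$, where $r=r(x)\in[0,1/d]$ does not depend on $J$. We convert the label noise to Gaussian noise by a standard device (compare [11]). Draw $t=|r+N(0,1)|$ and a sign $\sigma$ with mean $\min(1,2\tanh(rt))$, and output $tb\sigma$.

Under $N(r\chi,1)$, the absolute value has the law of $t$, and the sign has conditional mean $\chi\tanh(rt)$. Hence the simulation is exact unless $\tanh(rt)>1/2$, which has probability $e^{-\Omega(d^2)}$. ∎

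**Remark 2.** The $2^d$ regression functions in part (a) are orthogonal, bounded by $a$, and of norm at least $0.9a$. Their pairwise squared Hellinger distances are $\Omega(a^2)$, so maximum likelihood identifies $J$ from $O(d/\varepsilon^2)$ samples. Part (a) is therefore a gap between statistical and computational efficiency.

## 5 Merging Algorithm for Regression

The algorithm of Theorem 1 is as follows.

1. Select $R$ and the basis functions (Lemma 4), and form singleton blocks.
2. While several blocks remain:
   - choose the blocks to merge (Lemma 5);
   - compute $\hat\Gamma$ from (2), or from (6) and (8);
   - keep the constant function and the eigenvectors with eigenvalue at least $\theta$.
3. Project $y$ onto the final space, and convert the result to a tree (Lemma 8).

**Listing the Product Eigenvectors.** The space $V$ may have exponential dimension, and it is never formed. The absolute eigenvalues of $\hat C_s$ sum to at most

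$$1+(3/\theta)(\hat Ke_{S_s}+\zeta)\le1+1/k.$$

If a product of $m$ eigenvalues has absolute value at least $\hat K\theta$, then each of its prefixes has absolute value at least $\hat K\theta/3$. There are at most $9/(\hat K\theta)\le27/(\eta\theta)$ such prefixes of each length. We extend them one block at a time.

**Storing Functions.** Every cluster in the hierarchy of merges has a list of polynomially many functions. Each listed function is a linear combination of polynomially many products, with one factor from the list of each child. Values and inner products are computed from the bottom up, using $\langle\prod h_s,\prod h'_s\rangle=\prod\langle h_s,h'_s\rangle$ and the orthonormality of $1,z_j$. Applying $\mathbb E_S$, a projection in $x_S$, or the map $F\mapsto F[h]$ replaces the functions listed at $S$ and leaves the coefficients above $S$ unchanged. So all the Gram matrices needed in Lemma 8 are computed without further samples.

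**Computational Complexity.** Step 1 takes $O(pqn)$ operations. The remaining steps involve at most $k$ covariates and take $n\cdot\mathrm{poly}(k/(\gamma\varepsilon))$ operations when $L=1$. The algorithm halts if a failed estimate causes it to exceed this budget.

## 6 Concluding Remarks

Read-once compositional trees can be learned in polynomial time from noisy random samples, whatever their depth and weights. We have not optimized the exponent $C$, and the value given by this proof is large. Theorem 2 shows that the exponent of $1/\varepsilon$ is at least 4 under LPN, and it is open whether 4 can be attained. It would also be useful to know which particular bases allow repeated covariates, and how much dependence among covariates can be tolerated.

## References

[1] A. Andoni, R. Panigrahy, G. Valiant, and L. Zhang. Learning sparse polynomial functions. *SODA*, 2014.

[2] A. Blum, M. Furst, M. Kearns, and R. Lipton. Cryptographic primitives based on hard learning problems. *CRYPTO*, 1993.

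[3] A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 50(4), 2003.

[4] S. Böcker and A. Dress. Recovering symbolically dated, rooted trees from symbolic ultrametrics. *Advances in Mathematics*, 138, 1998.

[5] N. Bshouty, T. Hancock, and L. Hellerstein. Learning arithmetic read-once formulas. *SIAM Journal on Computing*, 24(4), 1995.

[6] S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 59(11), 2013.

[7] Z. Furman, S. Wäldchen, Y. Bei, and L. Hodgkinson. Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057, 2026.

[8] L. Grasedyck. Hierarchical singular value decomposition of tensors. *SIAM Journal on Matrix Analysis and Applications*, 31(4), 2010.

[9] N. Joshi, T. Misiakiewicz, and N. Srebro. On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622, 2024.

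[10] Ş. T. Kocabay, T. R. Akkuş, and K. Yalçın. Sample complexity of scientific discovery: PAC learnability of compositional function trees. arXiv:2606.29331, 2026.

[11] Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Annals of Statistics*, 43(3), 2015.

[12] R. Schapire. Learning probabilistic read-once formulas on product distributions. *Machine Learning*, 14, 1994.

[13] M. Schmidt and H. Lipson. Distilling free-form natural laws from experimental data. *Science*, 324, 2009.

[14] A. Shpilka and I. Volkovich. On reconstruction and testing of read-once formulas. *Theory of Computing*, 10, 2014.

[15] M. Virgolin and S. Pissis. Symbolic regression is NP-hard. *Transactions on Machine Learning Research*, 2022.

[16] S. White. Density matrix formulation for quantum renormalization groups. *Physical Review Letters*, 69, 1992.

[17] Y. Xu, J. Honorio, and X. Wang. On the statistical efficiency of compositional nonparametric prediction. arXiv:1704.01896, 2017.

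## A Detailed Proofs

### A.1 Proof of Lemma 1

The function $y^2$ is quadratic in $z_i$ with leading coefficient $(\partial_iy)^2$, and integration against $\psi_i$ extracts this coefficient. Applying this once or twice gives (a).

If $u$ is a $+$ gate, both sides of (b) vanish. Otherwise $y=A_u+B_uy_ly_r$, and

$$Q_u=B_uy_ly_r,\quad \partial_iy=B_u(\partial_iy_l)y_r,\quad \partial_jy=B_uy_l(\partial_jy_r),\quad \partial_i\partial_jy=B_u(\partial_iy_l)(\partial_jy_r).$$

In each product the three factors are independent. The same formulas hold with $1-\mathbb E_S$ and $1-\mathbb E_{S'}$ in place of the derivatives. Taking norms gives (b), where we also use $\|\partial_i\partial_jy\|^2\le I_j$.

Likewise, $\|Q_u\|_4\|\partial_i\partial_jy\|_4=\|\partial_iy\|_4\|\partial_jy\|_4$. The right side is at most 1, since $(\partial_iy)^2\le\mathbb E_{\{i\}}y^2$. With (b), this gives the bound in (c).

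Finally, for each of the four products $F$, the value $\nu_F(h)$ depends only on the factor belonging to the same group of leaves as $h$. Comparing these factors in the three cases gives the remaining claims. ∎

### A.2 Proof of Lemma 2

Write $F=F'+\Delta$. Then $F[h]=F'[h]+\Delta\,\mathbb Eh$, so the difference of the two bilinear forms at $(h,h')$ is

$$\mathbb E[\Delta F'h]\,\mathbb Eh'+\mathbb E[\Delta F'h']\,\mathbb Eh+\mathbb E\Delta^2\,\mathbb Eh\,\mathbb Eh'.$$

Now use $\mathbb E[(F^2-F'^2)h]=2\mathbb E[\Delta F'h]+\mathbb E\Delta^2\,\mathbb Eh$. ∎

### A.3 Proof of Lemma 3

By (1) and independence, $g_R=A+Bw(x_S)$, where $A$ and $B$ do not depend on $x_S$. Hence $(P_V-P_{V'})g_R=Bw'$ with $w'=(\pi_V-\pi_{V'})w$.

If $w'\ne0$, put $h=w'/\|w'\|$. This function is centered, so $\|Bw'\|=\|g_R[h]\|$. Since $g_R[h]$ is a conditional expectation of $y[h]$, we have $\|g_R[h]\|^2\le\langle h,\Gamma_S(y)h\rangle$. ∎

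### A.4 Proof of Lemma 4

Fix $j$, and let $H=\mathbb E[y^2\mid x_j]$. Let $H_a$ be the projection of $H$ onto $\operatorname{span}\{1,\phi_a,\phi_a^2\}$. Let $\lambda_a$ be its coefficient of $\phi_a^2$, and put $I_{j,a}=\lambda_a\operatorname{Var}\phi_a$.

Estimate each $I_{j,a}$ and $\|H_a\|^2$ within a negligible $\zeta$. Accept $(j,a)$ if the estimate of $I_{j,a}$ is at least $2\theta$ and the estimate of $\|H_a\|^2$ is within $2\zeta$ of the largest such estimate for this $j$. Let $R$ be the set of accepted $j$.

If $x_j$ is absent, then $H$ is constant and nothing is accepted. Otherwise let $b$ be its true index and write $y=A+Bz_j$. Then

$$H=H_b=I_jz_j^2+2\mathbb E[AB]z_j+\mathbb EA^2.$$

So $I_{j,b}=I_j$, and $(j,b)$ is accepted when $I_j\ge3\theta$.

Conversely, suppose $(j,a)$ is accepted. Then $\lambda_a\ge\theta$ and $\|H-H_a\|^2=\|H\|^2-\|H_a\|^2\le4\zeta$. We have $|\mathbb E[AB]|\le\sqrt{I_j}\le\sqrt{\lambda_b}$ and $\|\phi_b-\mathbb E\phi_b\|_4\le2$. By (A1),

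$$\gamma\theta\le\|H_a-\mathbb EH\|\le\|H-\mathbb EH\|\le4\lambda_b+2\sqrt{\lambda_b}.$$

Thus $\lambda_b\ge(\gamma\theta/6)^2$. If $a\ne b$, then (A2) gives $\|H-H_a\|\ge\gamma(\gamma\theta/6)^2$, which is impossible for large $C_3$. Hence $a=b$ and $I_j\ge\theta$.

Finally, the Efron–Stein inequality and Jensen's inequality give $\|g-g_R\|^2\le\sum_{j\notin R}I_j\le3k\theta$. ∎

### A.5 Proof of Lemma 5

The blocks and their pairwise lowest common ancestors form a binary tree, which we call the *skeleton*. Choose one covariate from each block. For each pair of blocks, with ancestor $u$, Lemma 1(a,b) gives an estimate of $K_u$ within a negligible $\zeta$.

Choose a threshold in $[\eta,2\eta]$ at distance more than $2\zeta$ from all these estimates. This is possible because $4k^2\zeta<\eta$. Give the color "sum" to all pairs below the threshold.

For the other pairs, $K_u\ge\eta/2$, and so $\|\partial_i\partial_jy\|^2\ge\eta\theta^2/2$. By Lemma 1(a,c), we can estimate the vector $(\pi_{V_s}Q_u^2)_s$, indexed by all current blocks, within a negligible $\zeta'$. Link two pairs if their estimates are within $2\zeta'$, and give each connected component its own color. Within one color, all true and estimated vectors differ by $O(k^2\zeta')$.

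Pairs with the same ancestor receive the same color, so we have colored the gates of the skeleton. Contract every edge between two gates of equal color.

The contracted tree can be recovered from the pair colors. Consider the blocks below a contracted node of color $c$, and join two blocks when their pair has a color other than $c$. The connected components are exactly the children of that node, because an internal child has a different color and contributes a connected complete multipartite graph. For any color $c'\ne c$, the analogous graph is connected. This identifies $c$ and the children, and we recurse.

Now choose a contracted node whose children are all blocks. Their union is the cluster below its top gate, and all gates of $U$ have the color of this node. If that color is "sum", the sum case holds. Otherwise take $(\hat\Lambda_s)$ from any one pair of these blocks. ∎

### A.6 Proof of Lemma 6

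The Hoeffding decomposition over the blocks gives, for any $F$,

$$\|F-F_+\|^2\le\sum_{s<t}\|(1-\mathbb E_{S_s})(1-\mathbb E_{S_t})F\|^2. \tag{10}$$

By Lemma 1(b), $\|y-y_+\|\le2k\sqrt\eta$.

Write $y_+=f_0+\sum_sf_s$. Here $f_0$ does not depend on $x_S$, and $f_s$ is centered in $x_{S_s}$ and does not depend on $x_{S\setminus S_s}$. We check (2) for $y_+$.

- For centered $h\in V_s$ and any $h'\in V_s$, the forms $\Gamma_S(y_+)$ and $\Gamma_{S_s}(y_+)$ agree, since every $f_t$ with $t\ne s$ integrates to zero.
- For centered $h\in V_s$ and $h'\in V_t$ with $s\ne t$, only the term $2f_sf_t$ contributes to $\mathbb E[y_+^2hh']$. It contributes $2\langle h,\Gamma_S(y_+)h'\rangle$.
- At $(1,1)$, the right side is $\sum_s(\|y_+\|^2-\|f_s\|^2)-(m-1)\|y_+\|^2=\|f_0\|^2$, which is the left side.

Replacing $y_+$ by $y$ changes each Gram operator, and the second moment, by at most $2\|y-y_+\|$. To handle $X$, note that $\|y\pm y_+\|_8\le2k$. By interpolation,

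$$\|y^2-y_+^2\|\le\|y-y_+\|^{1/3}\,\|y-y_+\|_8^{2/3}\,\|y+y_+\|_4\le4k^2\eta^{1/6}.$$

Each block of $X$ changes by at most this amount, so $X$ changes by $O(k^3\eta^{1/6})$. ∎

### A.7 Proof of Lemma 7

All gates of $U$ are $\times$ gates. Let $v$ be a gate of $U$ or a child of one, and let $V_v$ be the tensor product of the spaces of the blocks below $v$. Put $\bar y_v=y_v/\|y_v\|$ and define

$$C_v=\Gamma(\bar y_v)\text{ on }V_v,\qquad G_v=\pi_{V_v}\bar y_v^2,\qquad M_v=\pi_{V_v}\bar y_v,$$

where the Gram operator is taken over the cluster below $v$. Then $\operatorname{tr}C_v\le1$, $\|M_v\|\le1$, and $\|G_v\|\ge\langle G_v,1\rangle=1$. If $u\in U$ has children $l$ and $r$, independence gives

$$C_u=C_l\otimes C_r,\qquad G_u=G_l\otimes G_r,\qquad M_u=M_l\otimes M_r. \tag{11}$$

Also, $C_u=K_u\Gamma(Q_u)$ and $G_u=K_u\pi_{V_u}Q_u^2$. By Lemma 1(c), $\|G_u\|\le\theta^{-2}$.

For each $s$, let $l(s)$ be the child of a gate $u(s)\in U$ that has $S_s$ as its only block. Define $C_s=C_{l(s)}$ and $G_s=G_{l(s)}$. Then

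$$C_s=K_{u(s)}\Gamma_{S_s}(Q_{u(s)}),\qquad G_s=K_{u(s)}\pi_{V_s}Q_{u(s)}^2.$$

In the product case, $\pi_{V_s}Q_{u(s)}^2\approx\pi_{V_s}Q^2$, and hence $K_{u(s)}\approx K$. The difference $Q_{u(s)}-Q$ does not depend on $x_{S_s}$. Lemma 2 now gives (a).

*Step 1: one edge.* Suppose $u\in U$ has children $l$ and $r$, and $l$ contains at least two blocks. Let $u'$ be the highest gate of $U$ at or below $l$, and put $Y=\bar y_{u'}$. A positive multiple of $y_l$ has the form

$$Z=\alpha Y+\beta,\qquad \mathbb E\alpha^2=1,$$

where $\alpha$ and $\beta$ depend only on leaves below $l$ and outside $u'$. None of these leaves is in $R$. Put

$$\kappa=\mathbb E[\alpha\beta],\qquad \mu=\mathbb EY,\qquad M=M_{u'},\qquad M^{(s)}=\mathbb E[M\mid x_{S_s}]-\mu,$$

and let

$$d=\pi_{V_{u'}}(Z^2-Y^2)=2\kappa M+\mathbb E\beta^2.$$

The functions $Q_u$ and $Q_{u'}$ are the same constant multiple of $B_uy_rZ$ and $B_uy_r\alpha Y$, respectively. Therefore, for each block $s$ below $u'$,

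$$\pi_{V_s}d=K_{u'}\,\pi_{V_s}(Q_u^2-Q_{u'}^2)\approx0.$$

So there is one negligible $\zeta$, valid for all such edges and blocks, with

$$|2\kappa\mu+\mathbb E\beta^2|\le\zeta,\qquad |\kappa|\,\|M^{(s)}\|\le\zeta. \tag{12}$$

In particular, $|\mathbb EZ^2-1|\le\zeta$. Since $\kappa^2\le\mathbb E\beta^2\le2|\kappa\mu|+\zeta$,

$$|\kappa|\le2|\mu|+\sqrt\zeta\le3. \tag{13}$$

Moreover, $(\mathbb EZ)^2\le\mathbb E(\alpha\mu+\beta)^2\le\mu^2+\zeta$, so

$$|\mathbb E\bar y_l|\le|\mathbb E\bar y_{u'}|+3\sqrt\zeta. \tag{14}$$

*Step 2: all of $d$ is negligible.* Fix a block $s$ below $u'$. Consider the gates of $U$ on the path from $u'$ to this block, and let $v_1,\dots,v_t$ be their children off the path. Put $p_s=\prod_i|\mathbb E\bar y_{v_i}|$. Means multiply at these gates, and (14) applies between them. Hence

$$|\mu|\le p_s+3k\sqrt\zeta.$$

Following the same path,

$$(1-\mathbb E_{S_s})Y=N\prod_i\bar y_{v_i},$$

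where $N$ involves no leaf below any $v_i$, and $\|N\|\le1$. Projecting onto $V_{u'}$ gives $(1-\mathbb E_{S_s})M=(\pi_{V_s}N)\prod_iM_{v_i}$. Consequently,

$$\|(1-\mathbb E_{S_s})M\|\le\|\pi_{V_s}N\|\le1,\qquad \|M^{(s)}\|=p_s\|\pi_{V_s}N\|.$$

It follows that $|\mu|\,\|(1-\mathbb E_{S_s})M\|\le\|M^{(s)}\|+3k\sqrt\zeta$. Since $\|M-\mu\|\le\sum_s\|(1-\mathbb E_{S_s})M\|$,

$$|\mu|\,\|M-\mu\|\le\sum_s\|M^{(s)}\|+3k^2\sqrt\zeta.$$

Combining this with (12), (13) and $\|M-\mu\|\le1$, we get

$$\kappa^2\|M-\mu\|^2\le|\kappa|\,(2|\mu|+\sqrt\zeta)\,\|M-\mu\|\le2k\zeta+(18k^2+3)\sqrt\zeta. \tag{15}$$

Thus $\|d\|\le\zeta+2|\kappa|\,\|M-\mu\|$ is negligible, uniformly over the edges.

*Step 3: part (b).* We have $\Gamma(\alpha Y)=\Gamma(Y)$. Lemma 2, applied to $Z$ and $\alpha Y$, gives

$$C_l=\frac{C_{u'}+\operatorname{sym}(d)}{\mathbb EZ^2},\qquad G_l=\frac{G_{u'}+d}{\mathbb EZ^2}.$$

So $\|C_l-C_{u'}\|$ and $\|G_l-G_{u'}\|$ are at most one negligible $\zeta'$ on every edge. There are at most $k$ edges. Induction using (11), $\|C_v\|\le1$ and $\|G_s\|\ge1$ gives

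$$\Big\|C_{u^*}-\bigotimes_sC_s\Big\|\le k\zeta',\qquad \Big\|G_{u^*}-\bigotimes_sG_s\Big\|\le\big((1+\zeta')^k-1\big)\prod_s\|G_s\|.$$

The second inequality implies $\prod_s\|G_s\|\le2\|G_{u^*}\|\le2\theta^{-2}$. Both errors are therefore negligible.

*Step 4: part (c).* By (12), $\mathbb E\beta^2\le2|\kappa|+\zeta$. By (15), the product $\mathbb E\beta^2\,\|M-\mu\|$ is negligible, and hence so is one of its two factors. Now

$$M_l=\frac{(\mathbb E\alpha)M+\mathbb E\beta}{\|Z\|},\qquad |\mathbb E\alpha|\le1.$$

So $M_l$ is negligibly far from $(\mathbb E\alpha)M$ or from a constant. In either case, passing from $M_{u'}$ to $M_l$ adds only a negligible amount to the distance from the closed cone of elementary tensors.

At a gate, by (11), this distance is at most the sum of the distances for the two children, because $M_l$, $M_r$ and their nearest points in the cone have norm at most 1. The distance is zero at each $l(s)$. Summing over the edges proves (c). ∎

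### A.8 Proof of Lemma 8

For each cluster $S$ in the hierarchy we build a read-once tree $t_S$ and put $T_S=\operatorname{span}\{1,t_S\}$. For singletons, $t_{\{j\}}=z_j$.

At a merge, let $\Pi=\prod_sP_{T_{S_s}}$ and $H=\Pi\tilde g$. The projection $\Pi$ preserves both forms in (3). Hence $H$ is within $2\omega^3$ of a function $H^*$ of one of these forms, with $w_s\in T_{S_s}$ and $\|H^*\|\le2$. Define

$$\operatorname{res}(t)=\|H-P_{\operatorname{span}\{1,t\}}H\|.$$

We compute two candidates.

1. The minimizer of $\operatorname{res}$ over $\sum_sT_{S_s}$. It is a top eigenvector of $\Gamma_S(H)$ on the centered part of this space, or a constant if that part is zero.
2. The product $\prod_s\hat w_s$. Here $\hat w_s$ is a top unit eigenvector of $\Gamma_{S_s}(D_s)$ on $T_{S_s}$, where $D_s=(1-\mathbb E_{S\setminus S_s})H$.

Let $t_S$ be the candidate with the smaller residual. We claim that $\operatorname{res}(t_S)\le7k\omega$.

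If $H^*$ is within $4k\omega$ of a function of the first form in (3) with $w_s\in T_{S_s}$, the first candidate suffices. So assume that $H^*=A+B\prod_sw_s$ with $\|w_s\|=1$. There are three cases.

- Suppose $\|B\|>1/\omega$. For $s\ne t$,
$$\|(1-\mathbb E_{S_s})(1-\mathbb E_{S_t})H^*\|=\frac{\|(1-\mathbb E_{S_s})H^*\|\,\|(1-\mathbb E_{S_t})H^*\|}{\|B\|}\le4\omega.$$
By (10), $H^*$ is within $4k\omega$ of $H^*_+$, which has the first form.

- Suppose $\|(1-\mathbb E_{S\setminus S_s})H^*\|\le\omega$ for some $s$. Then $H^*$ is within $\omega$ of $\mathbb E_{S\setminus S_s}H^*$, which has the first form.

- Otherwise, each $D_s$ is within $2\omega^3$ of a function $D_s^*=w_sF_s$ of norm greater than $\omega$, where $F_s$ does not depend on $x_{S_s}$. By the optimality of $\hat w_s$, we have $\|(1-P_{\operatorname{span}\{\hat w_s\}})D_s^*\|\le4\omega^3$. So the sine of the angle between $\hat w_s$ and $w_s$ is at most $4\omega^2$, and $\min_\pm\|\hat w_s\pm w_s\|\le6\omega^2$. Since $\|B\|\le1/\omega$, the second candidate has residual at most $2\omega^3+6k\omega$.

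This proves the claim. Put $\ell(S)=\|(1-P_{T_S})g_R\|$. Then

$$\ell(S)\le\|g_R-\Pi g_R\|+\|\Pi g_R-H\|+\operatorname{res}(t_S)\le\sum_s\ell(S_s)+8k\omega.$$

Thus $\ell(R)\le8k^2\omega$, and $\hat g=\pi_{T_R}\tilde g$ is within $9k^2\omega$ of $g_R$.

Each $t_S$ is a sum or a product of affine functions of the $t_{S_s}$. Hence $\hat g$ is read-once with $O(k)$ nodes. The computations are those described in Section 5. ∎

## B Technical Lemma

We use the median-of-means estimator [6, Lemma 2]. From $N$ i.i.d. copies of a variable $X$, it estimates $\mathbb EX$ with probability at least $1-\delta'$ to within

$$O\Big(\|X\|_{4/3}\,\big(\log(2/\delta')/N\big)^{1/4}\Big).$$

**Lemma 9.** *Assume $\|y\|_8\le1$. With $(k/(\gamma\varepsilon))^{O(1)}\log(2pq/\delta)$ samples, the following are all estimated with negligible error, with probability at least $1-\delta$.*

*(a) The quantities $I_{j,a}$ and $\|H_a\|^2$ of Appendix A.4 for all $j$ and $a$, and the functions $z_j,\psi_j$ and the number $\mathbb Ez_j^3$ for $j\in R$.*

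*(b) In each of $O(k)$ adaptively chosen batches, $\mathrm{poly}(k/\varepsilon)$ expectations $\mathbb E[y^rh\prod_{j\in J}\psi_j]$. Here $r\in\{1,2\}$, $J\subseteq R$, $|J|\le2$, and $h$ is a unit-norm multilinear polynomial in $(z_j)_{j\in R\setminus J}$.*

*Moreover, substituting the estimates of the $z_j$ into a multilinear polynomial of norm $O(1)$ changes it negligibly.*

*Proof.* For each $\phi=\phi_a(x_j)$, estimate $\mathbb E\phi^r$ for $r\le4$ and $\mathbb E[y^2\phi^r]$ for $r\le2$, to within $\tau$. All these variables have $L^2$ norm at most 1. By (A1) and interpolation,

$$\gamma\le\|\phi-\mathbb E\phi\|_4^2\le2^{4/3}(\operatorname{Var}\phi)^{1/3},$$

so $\operatorname{Var}\phi\ge\gamma^3/16$. The Gram matrix of $1,\phi,\phi^2$ thus has entries bounded by 1 and determinant at least $\gamma^5/16$. Near the true moments, every quantity in (a) is therefore a $\mathrm{poly}(1/\gamma)$-Lipschitz function of the moments. This proves (a).

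Let $\hat z_j$ be the estimate of $z_j$, which is an affine function of $z_j$. The substitution $z\mapsto\hat z$ acts on multilinear polynomials as a tensor product of at most $k$ maps on the spaces $\operatorname{span}\{1,z_j\}$. Each map is within a negligible $\zeta$ of the identity. The substitution is thus within $(1+\zeta)^k-1$ of the identity, which proves the last claim.

It follows that the computable function $T=h(\hat z)\prod_{j\in J}\hat\psi_j$ is negligibly far in $L^2$ from $h\prod_{j\in J}\psi_j$, and $\|T\|\le2\gamma^{-2}$. This replacement changes the expectation in (b) negligibly. By Hölder's inequality,

$$\|y^rT\|_{4/3}\le\|y^r\|_4\,\|T\|\le2\gamma^{-2}.$$

Apply median of means with accuracy $\tau$, using fresh samples for each batch, and take a union bound. ∎
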